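# Mistake Bounds for Pregroup Grammars of Unbounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $k$ and every order from $1/2$ on, the $k$-valued pregroup grammars of that order cannot be identified in the limit from strings. We ask whether these classes are equally unlearnable. We measure each by the number of mistakes that an optimal learner makes when judging strings of length at most $n$ over $\sigma$ letters, with no bound on the size of the grammar. Very small alphabets aside, there are three regimes. Simple grammars of order $1/2$ cost $\Theta(n)$ mistakes. A partial order on primitive categories raises the cost to $\Theta(n^{k\sigma}\log n)$. From order $1$ on, no learner improves on memorizing sentences one by one. The proofs also show that the hierarchy of $k$-valued languages is strict at order $1/2$ and collapses to $k=2$ at order $1$, and that inclusion of feature-tagged languages is undecidable.

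**Keywords:** Pregroup grammars, mistake bounds, lexical ambiguity, iterated adjoints, context-free languages.

## 1. Introduction

A pregroup grammar [14] (PG) describes a context-free language by attaching a few categories to each word. Three parameters measure such a lexicon: the number $k$ of categories per word, their width, and their order, which limits the iteration of adjoints.

Béchet, Foret and Tellier [3] showed that bounding $k$ and the width gives learnability in Gold's model [9]. Bounding $k$ and the order does not, since the rigid simple grammars of order $1/2$ already have a limit point [1, 3]. This single counterexample settles all the larger classes at once, and so does not distinguish between them. It also leaves open whether a learner can generalize at all when the width is unknown.

We answer both questions by counting mistakes on strings of length at most $n$. For an alphabet of $\sigma\ge2$ letters, the optimal numbers are as follows.

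| $k$-valued grammars | Mistakes | Range |
|---|---|---|
| simple, order $1/2$ | $\Theta(n)$ | $\sigma\ge 8$ |
| order $1/2$ | $\Theta(n^{k\sigma}\log n)$ | $k\sigma\ge3$ |
| order $\ge1$, simple or not | $\Theta(\sigma^n/\sqrt n)$ | $k=1$ |
| order $\ge1$, simple or not | $\sigma+\dots+\sigma^n$ | $k\ge2$ |

Sections 2 and 3 give the definitions, the earlier work and the precise statement. Sections 4, 5 and 6 treat the three regimes. Section 7 draws consequences for the hierarchy of $k$-valued languages and for an inclusion problem left open in [3].

## 2. Pregroup grammars

### 2.1. Background

Let $(P,\le)$ be a finite poset of *primitive categories*. A *category* is a string of *atoms* $p^{(i)}$, with $p\in P$ and $i\in\mathbb Z$, and its *width* is its length. We write $p^l,p,p^r$ for $p^{(-1)},p^{(0)},p^{(1)}$. A *contraction* deletes a factor $q^{(i)}p^{(i+1)}$, where $q\le p$ if $i$ is even and $p\le q$ if $i$ is odd. For $s\in P$, the inequality $X\le s$ holds in the free pregroup iff $X$ contracts to some primitive $p\le s$ ([14]; see [3, Lemma 2.5]).

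**Definition 2.1 (Grammars).** A PG $G$ over $\Sigma$ assigns finitely many categories to each letter and distinguishes some $s\in P$. A string $a_1\cdots a_m$ is in $\mathcal L(G)$ if $X_1\cdots X_m\le s$ for some categories $X_i$ assigned to the $a_i$. The grammar is:

- *$k$-valued* if each letter has at most $k$ categories, and *rigid* if it is $1$-valued;
- *simple* if the order on $P$ is equality;
- *of order* $\nu\in\{\frac12,1,\frac32,\dots\}$ if its exponents lie between $-\lceil\nu\rceil$ and $\lfloor\nu\rfloor$.

Pregroup languages are context-free and omit the empty string [5].

### 2.2. Parsing with a stack

Up to order 1, we read atoms as instructions for a stack:

- $p^l$ pushes $p^l$;
- $p$ either pushes $p$, or removes a top item $q^l$ with $p\le q$;
- $p^r$ removes a top item $q$ with $q\le p$.

**Lemma 2.2.** *For $X$ of order at most 1, $X\le s$ iff some run of $X$ leads from the stack $s^l$ to the empty stack.*

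**Proof.** $X$ contracts to a primitive below $s$ iff $s^lX$ contracts to the empty string. This holds iff the atoms of $s^lX$ can be matched in noncrossing contractible pairs. Such matchings correspond to runs. ■

**Tiles.** At order $1/2$ a pushed $p$ can never be removed, so successful runs are deterministic. A factor $p^lq$ either does nothing or blocks every run. Hence each category is either useless or equivalent to a *tile*
$$q_\alpha\cdots q_1\;p_1^l\cdots p_\beta^l ,$$
which removes $\alpha$ items and then pushes $\beta$ items. Its positions are called *pop slots* $1,\dots,\alpha$ and *push slots* $1,\dots,\beta$. Both are numbered from the bottom of the stack upwards.

A useless or missing category can be replaced by a fresh isolated primitive. We may therefore assume that a $k$-valued grammar of order $1/2$ has exactly $t=k\sigma$ tiles $1,\dots,t$, distributed among the letters in a fixed way. Its language is determined by the sequences of tiles that it accepts.

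## 3. Learning

### 3.1. Background

We use the on-line model of Littlestone [15]. Logarithms are in base 2.

**Definition 3.1 (Mistake bound).** Let $\mathcal G$ be a class of grammars over $\Sigma$. A deterministic learner, which knows $\mathcal G$ and $n$, receives strings of length at most $n$ one at a time. It guesses whether each belongs to $\mathcal L(G)$, for an unknown $G\in\mathcal G$, and is then told the answer. $\mathrm{MB}_n(\mathcal G)$ is the least worst-case number of wrong guesses that a learner can achieve.

**Slices.** The *$n$-slices* of $\mathcal G$ are the sets $\mathcal L(G)\cap\Sigma^{\le n}$. If there are $S$ of them, then $\mathrm{MB}_n(\mathcal G)\le\log S$: the learner follows the majority of the slices that remain possible [15].

**Rote learning.** The *rote learner* accepts only the strings that it has been told are correct. Its worst case is the size of the largest slice.

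**Sign vectors.** We use Warren's bound [21], in the version of [10] that allows zero signs: $F$ polynomials of degree at most $d$ in $D$ real variables take at most $(8edF)^D$ sign vectors in $\{-,0,+\}^F$.

### 3.2. Earlier work

Kanazawa [12] proved that $k$-valued classical categorial grammars are learnable and form a strict hierarchy. The cost of finding a grammar consistent with given data is studied in [6, 7]. We know of no earlier mistake bounds for PGs that are independent of the width.

Counting concepts by sign vectors is the method of Goldberg and Jerrum [10]. Section 4 combines it with the classical coding of a stack by a real number, as in work on analog recognizers [13, 17].

Section 6 is close in spirit to Greibach's hardest language [11] and to two results on rigid grammars. Safiullin [19] obtained all context-free languages without the empty string from rigid Lambek grammars with a compound target. Vishnikin and Okhotin [20] obtained homomorphic encodings of them from rigid classical grammars. Neither result transfers directly, because the translation into pregroups validates additional sequents. From [20] we borrow the idea of doubling primitive categories to escape the count invariant of van Benthem [4].

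### 3.3. The three regimes

**Theorem 3.2.** *Let $k\ge1$ and $\sigma=|\Sigma|\ge2$.*

*(a) For $k$-valued simple PGs of order $1/2$, $\mathrm{MB}_n=O(k\sigma n\log(k\sigma))$. If $\sigma\ge\max(8,k)$ and $n\ge14$, then $\mathrm{MB}_n=\Theta(k\sigma n\log\sigma)$. The constants are absolute.*

*(b) For $k$-valued PGs of order $1/2$, $\mathrm{MB}_n=O(n^{k\sigma}\log n)$. If $k\sigma\ge3$, then $\mathrm{MB}_n=\Theta(n^{k\sigma}\log n)$.*

*(c) For $k$-valued PGs of any order $\nu\ge1$, simple or not, the rote learner is optimal. One has $\mathrm{MB}_n=\Theta(\sigma^n/\sqrt n)$ if $k=1$, and $\mathrm{MB}_n=\sigma+\dots+\sigma^n$ if $k\ge2$.*

In (b) and (c), the constants depend on $k$ and $\sigma$. Since $\mathrm{MB}_n$ is monotone in $k$, part (a) gives $\Theta(n)$ for all fixed $k$ and $\sigma\ge8$.

## 4. Simple grammars of order 1/2

In a simple grammar, a tile replaces a fixed word $u$ on top of the stack by a fixed word $v$. In this section stacks are written top first, without exponents.

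**Proof of Theorem 3.2(a).** *Upper bound.* Identify $P$ with the nonzero digits in base $b=|P|+1$, and code a word by $[p_1\cdots p_m]=\sum_jp_jb^{-j}$. A stack of code $x$ is empty iff $x=0$. It begins with $u$ iff $[u]\le x<[u]+b^{-|u|}$. Replacing $u$ by $v$ changes its code to $[v]+b^{|u|-|v|}(x-[u])$.

So tile $i$ acts as a map $x\mapsto\lambda_ix+\mu_i$ defined on an interval $[c_i,d_i)$. Together with the code of the initial stack, this makes $4t+1$ real parameters, whatever the width and the set $P$.

For a tile sequence $\pi$ of length at most $n$, let $x_\pi$ be the result of applying its maps to the initial code. This is a polynomial of degree at most $n+1$ in the parameters. The signs of the $O(t^{n+1})$ polynomials $x_\pi$, $x_\pi-c_i$ and $x_\pi-d_i$ determine the slice. By Warren's bound there are $2^{O(tn\log t)}$ slices.

*Lower bound.* Put $j=\max(1,\lfloor\log\sigma\rfloor-3)$ and $\ell=j(\lfloor n/2\rfloor-1)$. For each binary word of length $1,\dots,j$, take one letter that pushes it and one that pops it. This uses $2^{j+2}-4\le\sigma/2$ letters. Take $\lfloor\sigma/4\rfloor$ further pairs of letters $a_i,a_i'$.

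For each $i$, choose binary words $W_{i,1},\dots,W_{i,k}$ of length $\ell$ with fixed, distinct prefixes of length $5j$. This is possible because $k\le\sigma\le2^{5j}$. The $k$ tiles of $a_i$ replace $s$ by one of these words, and those of $a_i'$ pop one of them.

Given a binary word $u$ with $|u|\le\ell$, form the string consisting of $a_i$, then $\lceil|u|/j\rceil$ letters that pop $u$, as many letters that push it back, and finally $a_i'$. Its length is at most $n$. It is accepted iff $u$ is a prefix of some $W_{i,c}$.

An adversary can thus ask for the free bits of each $W_{i,c}$ from left to right, and contradict every guess. This forces $\lfloor\sigma/4\rfloor\,k\,j\,(\lfloor n/2\rfloor-6)=\Omega(k\sigma n\log\sigma)$ mistakes. ■

## 5. Order 1/2 with a partial order

### 5.1. Links

Let tile $i$ have lengths $\alpha_i,\beta_i$, and put $\delta_i=\beta_i-\alpha_i$. We regard the initial $s^l$ as pushed by a tile $\pi_0=0$, with $\alpha_0=0$ and $\beta_0=1$. For a sequence $\pi=\pi_1\cdots\pi_m$, define *heights* and *bases* by
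$$H_0=1,\quad h_0=0,\qquad H_y=H_{y-1}+\delta_{\pi_y},\quad h_y=H_{y-1}-\alpha_{\pi_y}.$$
Call $\pi$ *legal* if all $h_y\ge0$ and $H_m=0$. In a legal sequence, position $y$ removes an item written at level $\ell$ by position $x<y$ iff
$$\max(h_x,h_y)<\ell\le\min(H_x,h_{x+1},\dots,h_{y-1}).\tag{1}$$
We then say that $\pi$ *links* push slot $\ell-h_x$ of tile $\pi_x$ to pop slot $\ell-h_y$ of tile $\pi_y$. The set $E(\pi)$ of linked pairs of slots depends only on $\pi$ and on the lengths.

A push slot holding $p^l$ and a pop slot holding $q$ are *compatible* if $q\le p$. Thus $\pi$ is accepted iff it is legal and all pairs in $E(\pi)$ are compatible. Every relation between push slots and pop slots is the compatibility relation of some grammar: give each slot its own primitive.

### 5.2. Upper bound

**Lemma 5.1.** *For fixed $t=k\sigma$, the $k$-valued PGs of order $1/2$ have $2^{O(n^t\log n)}$ $n$-slices.*

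**Proof.** The *key* of two positions $x<y$ is $\kappa=(i,j,v)$, where $i=\pi_x$, $j=\pi_y$, and $v\in\mathbb N^t$ counts the tiles strictly between them. There are $O(n^t)$ keys. In a given grammar, the key determines the shift $o_\kappa=h_y-h_x=\beta_i+\delta\cdot v-\alpha_j$.

Let $\theta_\kappa$ be the least $b$ such that push slot $b$ of $i$ and pop slot $b-o_\kappa$ of $j$ both exist and are incompatible. If there is no such $b$, let $\theta_\kappa=\beta_i+1$. By (1), a legal sequence is accepted iff for all $x<y$, with key $\kappa$,
$$\mu_{x,y}:=\min(H_x,h_{x+1},\dots,h_{y-1})-h_x<\theta_\kappa.\tag{2}$$

Let $\mathcal F$ be the set of affine forms in the $\alpha_i,\beta_i$ whose coefficients and constant term are integers in $[-n,n]$. It has $n^{O(1)}$ elements. For sequences of length at most $n$, legality and (2) are determined by the signs of the forms $f$ and $\theta_\kappa-f$, for $f\in\mathcal F$. These are $n^{O(1)}$ forms in the $O(n^t)$ variables $\alpha_i,\beta_i,\theta_\kappa$. Warren's bound gives the result. ■

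### 5.3. Lower bound

Let $t=k\sigma\ge3$. We show that $\Omega(n^t)$ of the thresholds $\theta_\kappa$ can be set and tested independently.

Number the letters modulo $\sigma$ and give tile $i$ to letter $i$. Tiles that are consecutive in the cyclic order $1,2,\dots,t,1$ then belong to different letters.

**Test sequences.** Fix $m\ge1$ and put $W=(t+2)m$, $B=2W$ and $A=B+4$. Write $\langle e_1,\dots,e_t\rangle$ for the *round* $1^{e_1}2^{e_2}\cdots t^{e_t}$. For $z\in\{1,\dots,m\}^t$ and $1\le d\le m$, let $\pi_{z,d}$ be the concatenation of four rounds:

1. $\langle A,\ 1,\dots,1,\ t-2+d\rangle$;
2. $\langle B+z_1,\ z_2,\dots,z_{t-1},\ B-m+z_t-d\rangle$;
3. $\langle1,\dots,1\rangle$;
4. $\langle B-z_1,\dots,B-z_{t-1},\ e\rangle$.

The *nominal height* starts at 0, falls by one at tile $t$, and rises by one at every other tile. The exponent $e$ is chosen so that it ends at 0. The nominal height is $A-d$ after round 1. It is $A+\tau_z$ after round 2, where
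$$\tau_z=m+z_1+\dots+z_{t-1}-z_t,\qquad 2\le\tau_z\le tm-1.$$
It is positive except at the two ends, and at least $W+1$ before every tile 2.

All the $\pi_{z,d}$ have the same vector $Z$ of tile counts:
$$Z_1=3(B+2)-1,\qquad Z_2=\dots=Z_{t-1}=B+2,\qquad Z_t=Z_1+\dots+Z_{t-1}.$$
Their common length is $N=2Z_t=\Theta(m)$.

**Lengths.** Since $\gcd(Z_1,Z_2)=1$, the integer solutions of $\varepsilon\cdot Z=-1$ form a translate of a lattice of rank $t-1$. The affine hyperplane that they span misses the origin, so no nonzero linear form vanishes on all of it. Finitely many proper affine subspaces of this hyperplane cannot cover the solutions. We can therefore choose a solution with $\varepsilon\cdot v\neq0$ for every nonzero integer vector $v\in[-N,N]^t$.

Take an integer $\Lambda>4(2+tN\|\varepsilon\|_\infty)$ and set $\delta=\Lambda(1,\dots,1,-1)+\varepsilon$. Then:

- (i) $\delta\cdot Z=-1$;
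- (ii) $\delta\cdot v\ne0$ for every nonzero integer vector $v\in[-N,N]^t$;
- (iii) in sequences of length at most $N$, each height differs from $\Lambda$ times the nominal height by less than $\Lambda/4-1$.

Put $\alpha_2=W\Lambda$, $\alpha_t=-\delta_t$, and $\alpha_i=1$ for the other $i\ge1$. Put $\beta_i=\alpha_i+\delta_i$. Every tile $1,\dots,t$ pops something, and only $t$ pushes nothing. By (i) and (iii), every $\pi_{z,d}$ is legal. Let $w_{z,d}$ be the string that it spells.

The first lemma removes the lexical ambiguity.

**Lemma 5.2.** *Let $\pi$ be legal and spell $w_{z,d}$. If every pair in $E(\pi)$ is linked by some test sequence, then $\pi=\pi_{z,d}$.*

**Proof.** Consider any legal sequence of length $N$. The top pop slot at position $y$ removes the item at level $H_{y-1}$, written by some position $x$. This item fills the top push slot of $x$ iff $H_x=H_{y-1}$. By (ii) this means $x=y-1$, which happens iff the tile at $y-1$ is not $t$.

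So the pair linked by the top pop slot of a tile determines the preceding tile. Hence any two consecutive tiles of $\pi$, including tile 0, are consecutive in some test sequence. It follows that $\pi$ starts with 1, and that each tile is followed by itself or by its cyclic successor. These two have different letters, so the string determines $\pi$. ■

**Lemma 5.3.** *Each $E(\pi_{z,d})$ contains a pair that lies in $E(\pi_{z',d'})$ only if $z'=z$ and $d'\le d$.*

**Proof.** We list the links from tile 2 to tile 2 in $\pi_{z,d}$. Write $(b,c)$ for a link from push slot $b$ to pop slot $c$.

The first 2 of each of rounds 1, 2 and 4 follows at least $W+1$ copies of 1. By (iii), it removes only items written by them.

A 2 that directly follows a 2 removes only items written by the latter, since $\beta_2>\alpha_2$. These links have $b-c=\delta_2$.

There remains the 2 of round 3, at position $y$ say. Let $x$ be the position of the 2 of round 1. In nominal units, the 2s of round 2 have bases at least $A-m+B-W>A+\tau_z$. Their items are therefore gone by the end of round 2. Moreover
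$$A-W<A+\tau_z+1-W<A-d,$$
where the first two numbers are the nominal values of $h_x$ and $h_y$.

Let $H(d)$ be the exact height after round 1. The least base strictly between $x$ and $y$ is $H(d)-1$, attained by the first tile of round 2. By (1), the links from $x$ to $y$ are
$$(c+\Delta_z,\ c)\quad\text{for }1\le c\le\lambda_{z,d},$$
where $\Delta_z=h_y-h_x$ and $\lambda_{z,d}=H(d)-1-h_y\ge1$.

The tile counts before $y$ are $z$ plus a constant vector. So $h_y$ does not depend on $d$, and $\lambda_{z,d}$ is strictly decreasing in $d$. Also $\Delta_z$ is $\delta\cdot z$ plus a constant, so the $\Delta_z$ are distinct by (ii). They differ from $\delta_2$, because their nominal value is $\tau_z+1\ge3$. The pair $(\lambda_{z,d}+\Delta_z,\lambda_{z,d})$ has the required property. ■

**Proof of Theorem 3.2(b).** The upper bound follows from Lemma 5.1.

For the lower bound, take any function $\phi:\{1,\dots,m\}^t\to\{1,\dots,m+1\}$. Let $G_\phi$ have the lengths above, and let its compatibility relation be the union of the $E(\pi_{z,d})$ with $d\ge\phi(z)$. By Lemmas 5.2 and 5.3,
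$$w_{z,d}\in\mathcal L(G_\phi)\iff d\ge\phi(z).$$
An adversary runs a binary search on each $\phi(z)$ and contradicts every guess. This forces $m^t\lfloor\log(m+1)\rfloor$ mistakes on strings of length $N=\Theta(m)$. ■

### 5.4. An efficient learner for rigid grammars

**Proposition 5.4.** *For fixed $\sigma$, rigid PGs of order $1/2$ can be learned with $O(n^\sigma\log n)$ mistakes, in time polynomial in $n$ per string.*

**Proof.** Here a string is its own tile sequence. Suppose first that we know how the values of the forms in $\mathcal F$ are ordered at the true lengths, ties included. We can then compute the Boolean feature "the sequence is legal". For each key $\kappa$ and each $f\in\mathcal F$, we can also compute the feature "$\mu_{x,y}\le f$ for all $x<y$ with key $\kappa$".

For each $\kappa$, take a form of largest value below $\theta_\kappa$. By (2), the slice is then a conjunction of $O(n^\sigma)$ of these $n^{O(1)}$ features. The Winnow algorithm [15] learns a conjunction of $J$ out of $F$ features with $O(J\log F)$ mistakes.

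The possible orderings correspond to the faces of an arrangement of $n^{O(1)}$ hyperplanes in dimension $2\sigma$. They can be listed in polynomial time by linear programming, adding one hyperplane at a time. Run one copy of Winnow for each, and discard any copy that exceeds its mistake bound. Weighted majority [16] combines $E$ learners with $O(M+\log E)$ mistakes, where $M$ is the number made by the best one. ■

## 6. Order 1 and beyond

A *weight* for $L\subseteq\Sigma^+$ is a homomorphism $\omega:\Sigma^*\to(\mathbb Z,+)$ that takes the value 1 on all of $L$.

**Theorem 6.1.** *For $L\subseteq\Sigma^+$, the following are equivalent:*

1. *$L$ is generated by a rigid PG;*
2. *$L$ is context-free and has a weight;*
3. *$L$ is generated by a rigid simple PG of order 1.*

*The passage from 2 to 3 is effective.*

Clearly 3 implies 1. Also 1 implies 2: give $p^{(i)}$ the weight $(-1)^i$, and note that contractions preserve the total weight. We now fix a nonempty context-free language $L$ with a weight $\omega$, and construct the grammar of item 3.

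### 6.1. Schedules

$L$ has an effectively obtainable grammar in double Greibach normal form [8]. Its rules are *short rules* $A\to a$ and *long rules* $A\to aB_1\cdots B_jb$ with $j\ge0$. As in [18], we use this form to treat letters as brackets.

Let $S$ be the start symbol, and remove useless nonterminals. All strings derived from $A$ then have the same weight $\omega(A)$, and $\omega(S)=1$.

Let $\Gamma$ consist of the nonterminals and of two symbols $\rho,\bar\rho$ for each long rule $\rho$. From now on, stacks have their top on the right. Define finite sets $\mathrm{Push}(a),\mathrm{Pop}(a)\subseteq\Gamma^*$ as follows.

- Every $\mathrm{Pop}(a)$ contains the empty word $\epsilon$.
- A rule $A\to a$ puts $A$ in $\mathrm{Push}(a)$, and also $\epsilon$ if $A=S$.
- A rule $\rho:A\to aB_1\cdots B_jb$ puts $A\rho$ in $\mathrm{Push}(a)$, and also $\rho$ if $A=S$. It puts $\bar\rho$ in $\mathrm{Push}(b)$ and $\rho B_1\cdots B_j\bar\rho$ in $\mathrm{Pop}(b)$.

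A *schedule* for $w$ starts and ends with the empty stack. At each letter $a$, it pushes a word of $\mathrm{Push}(a)$ and then pops a word of $\mathrm{Pop}(a)$. A derivation tree gives a *canonical* schedule, in which a proper subtree with root $A$ has the net effect of pushing $A$. At the root, the variant that omits $S$ is used.

**Lemma 6.2.** *If $w$ has a schedule and $\omega(w)=1$, then $w\in L$.*

**Proof.** Consider sequences of pairs of the following forms:

- $(a,V)$, where $V\in\mathrm{Push}(a)$ comes from a long rule;
- $(u,A)$, where $A\Rightarrow^*u$;
- $(u,\epsilon)$, where $u\in L$.

Suppose that the product of the second components can be erased by successively deleting factors $\rho B_1\cdots B_j\bar\rho$ given by the rules. We claim that the product of the first components can be erased by successively deleting factors in $L$.

We use induction on the number of pairs. If there is a pair $(u,\epsilon)$, delete it. Otherwise consider the first factor $\rho B_1\cdots B_j\bar\rho$ to be deleted. No $B_i$ in it is followed by an unbarred rule symbol, so each $B_i$ is a whole second component. The factor therefore comes from consecutive pairs
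$$(a,A\rho\text{ or }\rho),\ (u_1,B_1),\dots,(u_j,B_j),\ (b,\bar\rho).$$
Replace them by $(au_1\cdots u_jb,\ A\text{ or }\epsilon)$. This proves the claim.

The claim applies to a schedule for $w$. Each deleted factor has weight 1, so there is exactly one, and it is $w$. ■

### 6.2. Tokens and cells

The primitives other than $s$ are of two kinds, *debts* $x$ and *credits* $g$. They occur only in the four *tokens* below. Starting from the empty stack, tokens produce stacks made of blocks $xx^l$ and $g^lg$, which we abbreviate to $x$ and $g$. The instructions of Section 2.2 give these effects.

| Token | Effect |
|---|---|
| $x^+=xx^l$ | pushes $x$; may do nothing instead if $x$ is on top |
| $x^-=xx^r$ | does nothing, or removes a top $x$ |
| $g^+=g^lg$ | does nothing, or pushes $g$ |
| $g^-=g^rg$ | requires $g$ on top, and either removes it or leaves it |

The categories $x^-$, $g^+$, $x^+x^-$ and $g^+g^-$ contract to the empty string. We call a run *closed* if it starts and ends with the empty stack.

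**Example 6.3.** The category $x^+g^+x^-g^-$ contracts to $x^+$ and also to $g^-$. It has no closed run, because the two links would cross. A single category of order 1 can thus force a choice.

Let $\Omega=\Gamma\cup\{\#,\circ,\bullet\}$. Take the elements of $\Omega$ and one more symbol $e$ as debts, and take two credits $g,h$. For $y\in\Omega$, define the opening and closing *cells*
$$[y]^+=g^+h^+e^+y^+,\qquad[y]^-=y^-e^-h^-g^-.$$
For $Y=y_1\cdots y_j$, put $[Y]^+=[y_1]^+\cdots[y_j]^+$ and $[Y]^-=[y_j]^-\cdots[y_1]^-$.

In every run, $[y]^+$ pushes a new $y$, because $e$ is on top when $y^+$ is read. Likewise $[y]^-$ removes an $h$, because $g^-$ needs $g$ on top.

**Lemma 6.4.** *If a product of cells has a closed run, then it is well bracketed, with each $[y]^+$ matched to a $[y]^-$.*

**Proof.** Each closing cell removes an $h$, and each opening cell pushes at most one. So there are no more closing cells than opening cells. The $y$ pushed by an opening cell is removed by a later $[y]^-$. This defines a noncrossing injection from opening cells to closing cells, which must be a bijection. ■

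### 6.3. Options

For $Y\in\Omega^+$, let $Q_Y$ be $[Y]^-$ without its credit tokens, and let $R_Y$ be $[Y]^+$ without its debt tokens. Define the *options*
$$O^+(Y)=c^+\,[Y]^+\,c^+\,Q_Y\,c^-,\qquad O^-(Y)=d^+\,R_Y\,d^-\,[Y]^-\,d^-.$$
Each option in the lexicon has its own credit $c$ or debt $d$. Its *body* is the factor $[Y]^+$ or $[Y]^-$.

For $V=y_1\cdots y_j\in\Gamma^*$, define $\hat V$ by $\#\hat V=(\#y_1)\cdots(\#y_j)(\#\circ)$. Put
$$C_a=[\#]^+\prod_{V\in\mathrm{Push}(a)}O^+(\hat V\bullet)\;\;[\bullet]^-\prod_{U\in\mathrm{Pop}(a)}O^-(\hat U)\;\;[\#]^-,$$
and let $C_w$ be the product of the $C_a$ along $w$.

**Lemma 6.5.** *In a closed run of $C_w$, each occurrence of an option either leaves the stack unchanged or has the effect of a run of its body.*

**Proof.** *Push options.* The body pushes $|Y|$ symbols of $\Omega$, and $Q_Y$ then removes at most $|Y|$ such symbols. So the $\#$ pushed at the start of $C_a$ stays in place during all its push options.

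The $c$ required by $c^-$ lies above this $\#$. It was therefore pushed during the same letter, hence by the same occurrence of the option. So no occurrence removes a $c$ pushed by another. As the run is closed, each occurrence pushes exactly one $c$ and removes it.

If the first $c^+$ pushed it, the stack is restored. If the second did, then $Q_Y$ does nothing, and the effect is that of the body.

*Pop options.* $R_Y$ pushes at most $|Y|$ copies of $h$, and the body then removes $|Y|$ copies. So no $h$ pushed in the option survives it. The $h$ removed by the final $[\#]^-$ of $C_a$ was therefore pushed before all the pop options of this letter.

Hence each $d$ is removed during the letter that pushed it, and so by the same occurrence of the option. In particular $d$ is absent when the option starts, and $d^+$ pushes it.

If the second $d^-$ removes it, the stack is restored. If the first does, the stack is restored before the body is read, and the last token does nothing. ■

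**Lemma 6.6.** *If $C_w$ has a closed run, then $w$ has a schedule.*

**Proof.** By Lemma 6.5, we can delete some options and replace the others, called *active*, by their bodies, and still have a closed run. By Lemma 6.4 the resulting product is well bracketed. It thus describes an ordinary stack computation over $\Omega$.

Each letter has an active push option, since otherwise $[\bullet]^-$ would meet $\#$. Each active push option pushes one $\bullet$, and exactly $|w|$ of these are popped. So each letter has exactly one active push option.

After $[\bullet]^-$ the top is $\circ$ and not $\#$, so each letter has an active pop option. Each of these pops one $\circ$, and exactly $|w|$ are pushed. So each letter has exactly one.

Each letter $a$ therefore pushes some $\#\hat V\bullet$ and pops some $\#\hat U\bullet$. Cancelling $\#\circ\bullet$ and reading $\#y$ as $y$ gives a schedule. ■

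### 6.4. Inserting the sentence category

Let $\tilde s=s^lss^r$. Both $s\tilde s$ and $\tilde ss$ contract to the empty string. For $j\in\mathbb Z$, let $F_j$ be the product of $j$ copies of $s$ if $j\ge0$, and of $-j$ copies of $\tilde s$ otherwise. A product of factors $F_j$ contracts to the empty string if its indices sum to 0, and to $s$ if they sum to 1.

We give an integer *offset* to each token of $C_a$. Cut the words $\#\hat V\bullet$ and $\#\hat U\bullet$ into blocks $\#y$ and a last block $\#\circ\bullet$. The tokens of the cells of a block receive the offset below, where $\rho$ is $A\to a'B_1\cdots B_jb'$.

| Block | Offset when pushed | Offset when popped |
|---|---|---|
| $\#$ and a nonterminal | $1$ | $1-\omega(B_i\cdots B_j)$, when popped as the $B_i$ of $\rho$ |
| $\#\rho$ | $\omega(A)$ | $\omega(a)$ |
| $\#\bar\rho$ | $1$ | $1$ |
| $\#\circ\bullet$ | $\omega(a)$ | $\omega(a)$ |

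This is consistent on the three cells of $C_a$ that lie outside the options. The first block of a push always has offset 1: for $V=\rho$ we have $A=S$, and for $V=\epsilon$ we have $\omega(a)=1$. The first block of a pop always has offset $\omega(a)$, and so does $[\bullet]^-$.

A token of $Q_Y$ or $R_Y$ receives the offset of the corresponding cell of the body. The tokens $c^\pm,d^\pm$ receive offset 0.

Let $X_a$ be obtained from $C_a$ by replacing each token $T$ of offset $o$ by $F_oTF_{-o}$, and then appending $F_{\omega(a)}$. The assignment $a\mapsto X_a$ is a rigid simple PG of order 1.

**Proof of Theorem 6.1.** We show that this grammar generates $L$. Write $X_w$ for the product of the $X_a$ along $w$.

Suppose $X_w\le s$. Tokens have weight 0 and $F_j$ has weight $j$, so $\omega(w)=1$. Erasing all atoms built on $s$ from a successful run leaves a closed run of $C_w$. Lemmas 6.6 and 6.2 give $w\in L$.

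Conversely, let $w\in L$, and call active the options used by a canonical schedule. Pair the tokens as follows.

- Pair the tokens of matching cells of the schedule.
- In an active option, pair the two tokens that enclose $Q_Y$ or $R_Y$.
- In an inactive option, pair the first token with the last, and pair the tokens of $Q_Y$ or $R_Y$ with their counterparts in the body.

These pairs do not cross, and each has the form $x^+,x^-$ or $g^+,g^-$. Every unpaired token is of type $x^-$ or $g^+$.

Define the *level* of a token as its offset plus the weight of the preceding letters. The indices of the factors $F_j$ between two tokens sum to the difference of their levels.

Paired tokens have equal levels. This is immediate inside options, and for the blocks $\#\bar\rho$ and $\#\circ\bullet$. Now consider a subtree with root $A$, preceded by letters of total weight $p$. Its block $\#\rho$, if any, is pushed and popped at level $p+\omega(A)$. Its block $\#A$, if any, is pushed and popped at level $p+1$.

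Contract the unpaired tokens. Then repeatedly take an innermost pair, contract the factors $F_j$ inside it, whose indices sum to 0, and contract the pair. What remains is a product of factors $F_j$ whose indices sum to $\omega(w)=1$. Hence $X_w\le s$. ■

**Corollary 6.7.** *Every context-free $L\subseteq\Sigma^+$ is generated by a 2-valued simple PG of order 1.*

**Proof.** Mark the first letter of each string of $L$. Give marked letters weight 1 and the others weight 0, and apply Theorem 6.1. Then assign to each letter the categories of its two copies. ■

**Proof of Theorem 3.2(c).** By Theorem 6.1 and Corollary 6.7, every subset of a slice is a slice. An adversary can therefore contradict the learner on every string of a largest slice, so the rote learner is optimal. For $k\ge2$, the largest slice consists of all nonempty strings of length at most $n$.

For $k=1$, we must maximize over $\omega$ the number of such strings of weight 1. If all letters have the same weight, there are at most $\sigma$.

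Otherwise take letters $a,b$ of different weights. In a uniformly random string of length $\ell$, let $m$ be the number of positions holding $a$ or $b$. Once the other positions and their letters are fixed, weight 1 determines the number of $a$'s. It thus has conditional probability $O(1/\sqrt{m+1})$. Since $\mathbb E[1/(m+1)]\le\sigma/(2\ell+2)$, its probability is $O(1/\sqrt\ell)$. Summing over $\ell\le n$ gives $O(\sigma^n/\sqrt n)$ strings.

For the lower bound, give $a$ and $b$ the weights $1$ and $-1$, and the other letters weight 0. Take $\ell\in\{n-1,n\}$ odd. Then $m$ is odd with probability $(1-(1-4/\sigma)^\ell)/2\ge\min(1/2,2/\sigma)$. Given an odd $m$, the weight is 1 with probability $\Omega(1/\sqrt\ell)$. ■

## 7. Consequences

**Corollary 7.1.** *Fix an alphabet with at least two letters.*

1. *At order $1/2$, the $(k+1)$-valued PGs generate strictly more languages than the $k$-valued PGs, for every $k$.*
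2. *For no $k$ do the $k$-valued simple PGs of order $1/2$ generate all the languages of 2-valued PGs of order $1/2$.*
3. *Every $k$-valued PG is equivalent to a $\min(k,2)$-valued simple PG of order 1.*

**Proof.** $\mathrm{MB}_n$ depends only on the class of languages, so items 1 and 2 follow from Theorem 3.2(a,b). Item 3 follows from Theorem 6.1 and Corollary 6.7. ■

Béchet and Foret [2] showed how to remove the partial order without changing $k$. By item 2, no such transformation can preserve order $1/2$.

**Feature tags.** The language $FT(G)$ of [3] records, with each letter of a sentence, the multiset of primitives in the category used. Whether inclusion between such languages is decidable is left open in [3, Section 5.2].

**Corollary 7.2.** *It is undecidable whether $FT(G)\subseteq FT(G')$, even for rigid simple PGs of order 1.*

**Proof.** Let $K\subseteq\{a,b\}^*$ be a nonempty context-free language, and let $f$ be a new letter. Give $f$ weight 1 and $a,b$ weight 0. Theorem 6.1 gives grammars $G$ for $f\{a,b\}^*$ and $G'$ for $fK$.

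In both, a primitive other than $s$ occurs an even number of times in each category. The number of occurrences of $s$ has the parity of the weight of the letter. We can therefore equalize the tags of $G$ and $G'$ by appending to every category a factor $z^lDz$, where $z$ is fresh and $D$ is a product of factors $p^lp$.

Such a factor contracts to the empty string. Conversely, in a successful run each $z$ must remove the $z^l$ of its own factor, so the factor leaves the stack unchanged. The languages are thus preserved. Now $FT(G)\subseteq FT(G')$ iff $K=\{a,b\}^*$, which is undecidable. ■

**Positive examples.** Our upper bounds count slices, so a standard argument applies them to random positive data. Suppose there are $S$ slices. Draw $m$ strings independently and uniformly from a nonempty slice $L$, and output a smallest slice $K$ that contains them. With probability at least $1-S(1-\eta)^m$, we have $|K\setminus L|\le|L\setminus K|\le\eta|L|$. For simple grammars of order $1/2$, with $k$ and $\sigma$ fixed, $O(n/\eta)$ positive examples therefore suffice.

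## 8. Conclusion

The classes that Gold's model rejects together differ widely in difficulty. At order $1/2$, bounded lexical ambiguity is enough for generalization, however wide the categories are. With a partial order, the number of lexical entries is exactly the exponent of the cost. Once both adjoints are available, one category can encode any finite choice of rules, and further adjoints add nothing.

Some points remain open. We have not determined the exact rates at order $1/2$ for the small alphabets excluded in Theorem 3.2. Our only efficient learner at that order is the one for rigid grammars over a fixed alphabet. We do not know whether the linear bound for simple grammars can be attained in polynomial time.
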